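# Multi-sensor Transmission Management under Noisy Coordination: A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies remote state estimation with $N$ selfish, energy-limited sensors that share an interference channel. The sensors coordinate through an ambient random signal, which each measures with independent noise. We consider the one-stage game with on/off transmission, equal received powers and per-slot transmission probability $\lambda/N$, for a fixed load $\lambda\le1$. For a Gaussian signal with per-sample signal-to-noise ratio $S$ and no limit on the number of samples, coordination has a threshold at $S$ of order $\ln N$. If $S=o(\ln N)$, every correlated equilibrium (CE) gives every sensor asymptotically its Nash equilibrium (NE) performance. We find the exact leading term of the best gain, which is $N^{-1/(1+2S)+o(1)}$ for fixed $S$, and prove that a CE attains it. If $S/\ln N\to\infty$, some CE is asymptotically free of interference. For an arbitrary memoryless signal, we bound the gain of every CE and determine the optimum for obedient sensors up to constant factors.

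## 1. Introduction

In many cyber-physical systems, a large number of battery-powered sensors report to an estimator over one wireless channel. Packets sent in the same slot interfere, and each lost packet increases the estimation error. When the sensors choose their transmissions selfishly and independently, the resulting Nash equilibrium (NE) wastes much of the channel, see Li et al. (2014).

The correlated equilibrium (CE) of Aumann (1974) offers an inexpensive remedy. Altman et al. (2006) and Cigler and Faltings (2013) showed that a common random integer can organize channel access. Ding et al. (2017) brought this idea to remote estimation with energy constraints. They stressed that the mediator needs no knowledge of the system, and suggested that the weather or thermal noise could play its role in a large network. In these works, all users read the same integer without error. An ambient signal, however, must be measured, and no two sensors obtain the same measurement. We ask how much of the benefit of coordination survives.

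The closest results concern agreement from correlated observations, see Witsenhausen (1975) and Mossel and O'Donnell (2005). In particular, Bogdanov and Mossel (2011) found the exponential rate at which the probability of agreeing on a long random string decays. Such results show that the sensors cannot reliably agree on whose turn it is. They do not settle our question, because agreement is not required: each sensor outputs a single bit, and may use its own rule. The rules must also be best responses to one another.

For sensors with equal received powers and a fixed total load $\lambda\le1$, our contributions are as follows:

- For every memoryless signal, one number $\delta$, the *repeatability*, controls the value of coordination. Every CE is within $O(\delta)$ of the NE for every sensor. Obedient sensors can exceed the limiting NE value by order $\delta$ and no more (Theorem 4.1).
- For a Gaussian signal with $S=o(\ln N)$, the best gain vanishes. We find its leading term, constant included, and prove that an exact CE delivers it to every sensor (Theorem 4.3).
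- For a Gaussian signal, some CE is within $O(\sqrt{\ln N/S})$ of interference-free performance. At full load and $S\ge\ln N$, this order is optimal. At full load, with $N$ and the number $d\ge N$ of samples fixed, we also find the sharp constant as $S\to\infty$ (Theorem 4.4).

Section 2 describes the system and Section 3 defines the game. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. Auxiliary estimates are proved in the appendices.

*Notations:* $\mathtt Q$ is the standard normal tail function, and $\mathrm{Poi}(x)$ is a Poisson variable with mean $x$. For a function $G$ on the non-negative integers, $\Delta G(m)=G(m+1)-G(m)$ and $\tilde G(x)=\mathbb E\,G(\mathrm{Poi}(x))$. The spectral radius of $A$ is $\mathrm{rad}(A)$. $\mathrm{Per}(\Omega)$ is the perimeter of $\Omega\subset\mathbb R^d$ weighted by the standard Gaussian density. We write $x\sim y$ if $x/y\to1$. The positive constants $c$ and $C$ may change from line to line, and depend only on the channel and the load.

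## 2. Problem Setup

We use the estimation model of Ding et al. (2017) and add a model for the measurement of the coordinating signal.

### 2.1 Local Kalman Filter

Sensor $i\in\{1,\dots,N\}$, with $N\ge2$, monitors the process
$$x_i(k+1)=A_ix_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).$$
The noises are independent, white and Gaussian, with covariances $Q_i\ge0$ and $R_i>0$. The pair $(A_i,C_i)$ is detectable and $(A_i,\sqrt{Q_i})$ is stabilizable. Each sensor runs a steady-state Kalman filter with error covariance $\overline P_i$. We write $h_i(X)=A_iXA_i'+Q_i$.

### 2.2 Communication Model

In each slot, a sensor either stays silent or sends its local estimate at its top power level. All packets reach the estimator with the same power $q$. A packet sent together with $m$ others arrives with probability
$$\varphi(m)=1-f\Big(\frac{Lq}{mq+\sigma^2}\Big),$$
where $L$ is the spreading gain, $\sigma^2$ is the channel noise and $f$ is the error rate. The following assumption is in force throughout.

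**Assumption 2.1.** The function $\varphi$ is non-increasing and does not depend on $N$. Moreover, $\sup_m m\varphi(m)<\infty$ and $\nu_0\triangleq\varphi(0)-\varphi(1)>0$.

This covers the concave, strictly decreasing $f$ of Ding et al. (2017) with $f(0)=1$. It also covers the collision channel $\varphi(m)=\mathbf 1\{m=0\}$.

The energy budget allows each sensor to transmit with probability $b=\lambda/N$ in each slot. The load $\lambda\in(0,1]$ is fixed.

### 2.3 Remote State Estimation

The remote error covariance is $P_i(k)=\overline P_i$ if the packet arrives, and $P_i(k)=h_i(P_i(k-1))$ otherwise. If arrivals are i.i.d. with probability $x>0$ and $P_i(0)=\overline P_i$, then
$$\lim_{k\to\infty}\mathtt{Tr}\,\mathbb E P_i(k)=\sum_{\tau\ge0}x(1-x)^\tau\,\mathtt{Tr}\,h_i^\tau(\overline P_i).\tag{1}$$
For unstable $A_i$, this limit is finite if and only if $\mathrm{rad}(A_i)^2(1-x)<1$, see Schenato (2008).

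### 2.4 Ambient Signal

In each slot, the environment produces i.i.d. samples $W=(W_1,\dots,W_d)$, independent of the past and of the processes. Sensor $i$ obtains $Y_i=(Y_{i1},\dots,Y_{id})$ through a memoryless observation channel. This channel has the same law for all sensors and acts independently for each. Unless stated otherwise, $d$ may be chosen arbitrarily large.

The *Gaussian signal* is given by
$$Y_{ij}=\sqrt\rho\,W_j+\sqrt{1-\rho}\,Z_{ij},\qquad S=\frac{\rho}{1-\rho},\qquad 0<\rho<1,$$
where all $W_j$ and $Z_{ij}$ are independent standard normal variables.

### 2.5 Problem of Interest

Suppose that all sensors see the same uniform index in $\{1,\dots,N\}$. The selected sensor can then transmit with probability $\lambda$ while the others wait, and there is no interference. We determine how close selfish sensors can come to this performance when they see only $Y_1,\dots,Y_N$.

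## 3. Multi-sensor Transmission Game

### 3.1 Game Theoretic Framework

*Players:* The players are the $N$ sensors.

*Actions:* A *rule* for sensor $i$ is a measurable function $s_i$ with values in $[0,1]$ and $\mathbb Es_i(Y_i)=b$. Using private randomization, the sensor transmits ($a_i=1$) with probability $s_i(Y_i)$, and is otherwise silent ($a_i=0$). A *profile* consists of one rule for each sensor. We write $K=\sum_ia_i$ and $K_{-i}=K-a_i$.

*Utility:* As in Ding et al. (2017), each sensor minimizes the trace of its expected covariance in the current slot. This amounts to maximizing its arrival probability $bu_i$, where
$$u_i=b^{-1}\,\mathbb E[a_i\varphi(K_{-i})].$$
Additional transmissions never lower a sensor's own arrival probability, so deviations that spend less than $b$ need not be considered.

Let $\bar u$ be the average of the $u_i$. Let $U$ be the supremum of $\bar u$ over all $d$ and all profiles. Thus $U$ is the optimum for obedient sensors, and $U\le\varphi(0)$.

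Given $W$, the actions are independent with means $p_i=\mathbb E[s_i(Y_i)\mid W]$. We use the random variables
$$\Lambda=\sum_ip_i,\quad V_2=\sum_ip_i^2,\quad V_3=\sum_ip_i^3,\quad \omega=\min\{(\Lambda-\lambda)^2,|\Lambda-\lambda|\}$$
and the functions
$$T(m)=m\varphi(m-1),\quad \Psi(m)=\sum_{j=0}^{m-1}\varphi(j),\quad \psi=\tilde\varphi,\quad \theta=\tilde T,$$
with $T(0)=0$. Then $\theta(x)=x\psi(x)$ and $\tilde\Psi'=\psi$. We also set $\kappa=-\theta''(\lambda)/2$, which is positive by Lemma A.2.

### 3.2 Equilibrium and Coordination

**Definition 3.1 (Correlated Equilibrium).** A profile is a CE for the given signal if no sensor can increase its utility by changing its rule.

The constant rules $s_i\equiv b$ form the NE of the game without a signal. Lemma A.1(a) shows that their utility is
$$u^{NE}=\psi(\lambda)+O(1/N).$$

**Definition 3.2 (Repeatability).** The repeatability of the signal is $\delta=\sup\mathbb E[p_1^2]/b$, where the supremum is over all $d$ and all rules.

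In words, two sensors apply the same rule, and $\delta$ is the best conditional probability that the second transmits given that the first does. We have $b\le\delta\le1$. Every profile satisfies
$$\lambda\bar u=\mathbb E\,T(K),\qquad \mathbb E\Lambda=\lambda,\qquad \mathbb EV_2\le\lambda\delta.\tag{2}$$

We construct equilibria using the potential of Rosenthal (1973). Take $d=N$, and call a profile *cyclic* if, for some rule $s$,
$$s_i(y)=s(y_i,\dots,y_N,y_1,\dots,y_{i-1})\quad\text{for all }i.$$

**Lemma 3.3.** For the Gaussian signal, $\mathbb E\Psi(K)$ attains its maximum over cyclic profiles. Every maximizer $\mathbf s^\star$ is a CE in which all sensors have the same utility $u^\star$.

*Proof.* The rules form a convex, weak-\* sequentially compact subset of $L^\infty$. The conditional law of $Y_i$ given $W$ has a density, so weak-\* convergence of rules implies pointwise convergence of the $p_i$. By dominated convergence, the maximum is attained.

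A simultaneous cyclic shift of the sensors and the samples preserves the model. Hence all sensors are equivalent under a cyclic profile.

Since $\Psi(K)=\Psi(K_{-i})+a_i\varphi(K_{-i})$, a unilateral change of $s_i$ changes $\mathbb E\Psi(K)$ by $b$ times the change in $u_i$. Also, $\mathbb E\Psi(K)$ is affine in each $s_i$. Replace the maximizing rule $s$ by $s+\epsilon(s'-s)$. The derivative at $\epsilon=0$ equals $Nb$ times the gain of sensor 1 from switching alone to $s'$. This gain is therefore non-positive. A deviation that uses further samples can be averaged over them without changing its utility. ∎

## 4. Main Results

We first treat arbitrary signals. We then obtain sharp results for the Gaussian signal on both sides of the threshold.

### 4.1 Arbitrary Signals

**Theorem 4.1.** There are constants $c,C,N_0$, depending only on $\varphi$ and $\lambda$, such that the following hold for every signal model of Section 2.4.

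1. In every CE, $|u_i-\psi(\lambda)|\le C\delta$ for every sensor $i$.
2. If $N\ge N_0$, then $c\delta\le U-\psi(\lambda)\le C\delta$.

*Proof.* (1) A sensor may ignore the signal, so in a CE
$$u_i\ge\mathbb E\varphi(K_{-i})\ge\mathbb E\varphi(K).$$
Hence $\mathbb E[T(K)-\lambda\varphi(K)]\ge0$. Apply Lemma A.1(a) to $G=T-\lambda\varphi$, for which $\tilde G(x)=(x-\lambda)\psi(x)$. Together with (2), this gives
$$\mathbb E\big[(\Lambda-\lambda)(\psi(\lambda)-\psi(\Lambda))\big]\le C\delta .$$
Since $\psi'<0$ on $[0,\infty)$ by Lemma A.2, the integrand is at least $c\omega$. Thus every CE satisfies
$$\mathbb E\omega\le C\delta.\tag{3}$$
The derivatives $\theta'$ and $\theta''$ are bounded, so
$$|\theta(\Lambda)-\theta(\lambda)-\theta'(\lambda)(\Lambda-\lambda)|\le C\omega.\tag{4}$$
Lemma A.1(a) with $G=T$ now gives $|\bar u-\psi(\lambda)|\le C\delta$.

It remains to compare two sensors $i\ne j$. Let sensor $j$ deviate by applying $s_i$ to its own observation, and call the resulting action $a'$. Write $K'=K-a_i-a_j$. Given $W$, the variables $a'$, $a_i$ and $K'$ are independent, and $a'$ has the same law as $a_i$. Therefore
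$$bu_j\ge\mathbb E[a'\varphi(K'+a_i)]\ge\mathbb E[a_i\varphi(K')]-\mathbb Ep_i^2\ge bu_i-b\delta .$$
All utilities are thus within $\delta$ of one another, which proves the claim.

(2) The upper bound follows from Lemma A.2(b), equation (2) and $V_3\le V_2$.

For the lower bound, choose a rule $g$ whose conditional mean $p_g$ satisfies $\mathbb Ep_g^2\ge b\delta/2$. Take $N$ independent blocks of samples $W^1,\dots,W^N$. Each sensor marks each block independently, with the probability that $g$ assigns to its observation of that block. It then picks a marked block uniformly at random. If no block is marked, it picks uniformly among all blocks.

Let $\hat p_j$ be the conditional probability of picking block $j$, given the signal. Then $\sum_j\hat p_j=1$, $\mathbb E\hat p_j=1/N$, and
$$\hat p_j\ge p_g(W^j)\prod_{l\ne j}\big(1-p_g(W^l)\big).$$
Independence and Jensen's inequality give
$$\mathbb E\hat p_j^2\ge\tfrac12b\delta(1-b)^{2(N-1)}\ge b\delta/(2e^2).$$

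Let sensor $i$ transmit with probability $(1-\epsilon)b+\epsilon\lambda\mathbf 1\{\text{it picked block }i\}$. This meets the budget, and
$$\Lambda\equiv\lambda,\qquad V_3\le(b+\epsilon)V_2,\qquad \mathbb EV_2\ge\epsilon^2\lambda^3\delta/(2e^2).$$
By Lemma A.1(b), $\lambda\bar u\ge\theta(\lambda)+(\kappa-C(b+\epsilon))\mathbb EV_2$. A sufficiently small fixed $\epsilon$ and a sufficiently large $N_0$ complete the proof. ∎

For finite alphabets, the decay of $\delta$ is determined by a single sample. Let $r^\star$ be the least $r\in[1,2]$ such that
$$\|\mathbb E[g(Y_{11})\mid W_1]\|_2\le\|g(Y_{11})\|_r\quad\text{for all }g\ge0.$$
Ahlswede and Gács (1976) showed that this inequality extends to any number of samples. They also showed that $r^\star<2$ unless some non-constant function of $Y_{11}$ is almost surely a function of $W_1$.

**Corollary 4.2.** For a fixed signal model on finite alphabets, $U-\psi(\lambda)=N^{1-2/r^\star+o(1)}$. In every CE, $|u_i-u^{NE}|\le CN^{1-2/r^\star}$ for all $i$.

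*Proof.* Every rule satisfies $\mathbb Ep_1^2\le\|s_1\|_{r^\star}^2\le b^{2/r^\star}$. Hence $\delta\le b^{2/r^\star-1}$, which is tight if $r^\star=1$.

Otherwise we use the standard tensor-power argument. Take $1\le r<r^\star$ and a function $g$ that violates the inequality. Its $n$-fold product violates it by an exponential factor, and takes only polynomially many values. By the triangle inequality, for large $n$ the indicator of some level set $B$ also violates it. Let $\alpha\in(0,1)$ be the probability of $B$, and choose $m$ with $\alpha^{m+1}<b\le\alpha^m$. The rule $b\alpha^{-m}\mathbf 1_{B^m}$ shows that $\delta\ge\alpha^2b^{2/r-1}$. Let $r\uparrow r^\star$ and apply Theorem 4.1. ∎

### 4.2 Gaussian Signal below the Threshold

Define
$$\zeta=\mathtt Q^{-1}(b),\qquad t=\frac{1-\rho}{1+\rho}=\frac1{1+2S}.$$
By Lemma B.1, uniformly in $S$ as $N\to\infty$,
$$\delta\sim\frac{2\,\mathtt Q(\zeta\sqrt t)}{1+t}.\tag{5}$$
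Since $\zeta^2\sim2\ln N$, we have $\delta\to0$ exactly when $S=o(\ln N)$. In this range, Theorem 4.1 shows that every CE collapses to the NE performance. The next theorem gives the exact size of the remaining gain.

**Theorem 4.3.** For the Gaussian signal, let $N\to\infty$ with $S=o(\ln N)$. Then
$$U-\psi(\lambda)\sim\kappa\delta\qquad\text{and}\qquad u^\star-\psi(\lambda)\sim\kappa\delta .$$
In particular, for fixed $S$, the CE $\mathbf s^\star$ gives every sensor the gain
$$u^\star-u^{NE}\sim\frac{2\kappa}{(1+t)\sqrt t}\Big(\frac\lambda N\Big)^{t}(4\pi\ln N)^{-(1-t)/2},\tag{6}$$
and no profile has an asymptotically larger average gain.

*Proof.* By Lemma B.1, $\mathbb EV_3=o(\delta)$ uniformly over all profiles. Lemma A.2(b) and (2) then give
$$U\le\psi(\lambda)+(\kappa+o(1))\delta .$$
It therefore suffices to prove the statement about $u^\star$. For profiles with $\mathbb E\omega=O(\delta)$, Lemma A.1(b) and the Cauchy–Schwarz inequality give
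$$\mathbb E\,G(K)=\mathbb E\,\tilde G(\Lambda)-\tfrac12\tilde G''(\lambda)\,\mathbb EV_2+o(\delta),\qquad G\in\{T,\Psi\}.\tag{7}$$

First, we construct a cyclic profile with nearly maximal $\mathbb EV_2$ and nearly constant $\Lambda$. A threshold rule maximizes $\mathbb EV_2$, but it makes $\Lambda$ fluctuate. We cancel these fluctuations by spending a small part of the budget when *all* observed samples are low.

Fix $\epsilon\in(0,1/2)$, on which the implied constants below may depend. Put
$$\mu=\frac{1-\epsilon}{\epsilon\lambda}>1,\qquad \zeta_1=\zeta-\frac{(1+\rho)\ln\mu}{\zeta},\qquad b_1=\mathtt Q(\zeta_1).$$
Since $\zeta(\zeta-\zeta_1)$ is bounded, $b_1=O(b)$. Define
$$s(y)=(1-\epsilon)\mathbf 1\{y_1>\zeta\}+\frac{\epsilon b}{(1-b_1)^N}\,\mathbf 1\Big\{\max_{j\le N}y_j\le\zeta_1\Big\}.\tag{8}$$
The two events are disjoint and $(1-b_1)^N$ is bounded away from zero. Hence $s\le1$ for large $N$. Its mean is $b$, so it is a rule.

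Let $g(w)$ and $g_1(w)$ be the probabilities that $Y_{11}$ exceeds $\zeta$ and $\zeta_1$, respectively, given $W_1=w$. The variables $\xi_j=(g_1(W_j)-b_1)/(1-b_1)$ are independent and centered. The cyclic profile generated by (8) has
$$p_i=(1-\epsilon)g(W_i)+\epsilon b\prod_{j=1}^N(1-\xi_j).$$
By Lemma B.1,
$$\mathbb Eg^2=b\delta,\qquad \mathbb E[gg_1]\sim\mu b\delta,\qquad \mathbb Eg_1^2\sim\mu^2b\delta.\tag{9}$$
In particular, $\mathbb EV_2\ge(1-\epsilon)^2\lambda\delta$ and $v\triangleq\mathbb E\xi_1^2=O(b\delta)$. Expanding the product into orthogonal terms yields
$$\frac{\mathrm{Var}\,\Lambda}{\epsilon^2\lambda^2}=N\,\mathrm{Var}\Big(\mu g-\frac{g_1}{1-b_1}\Big)+\big[(1+v)^N-1-Nv\big].$$
The first term is $o(\delta)$ by (9), and the second is $O(\delta^2)$. Thus $\mathrm{Var}\,\Lambda=o(\delta)$.

Let $\kappa_1=-\psi'(\lambda)/2>0$. By (7) and the boundedness of $\tilde\Psi''$, this profile has potential at least
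$$\tilde\Psi(\lambda)+\kappa_1(1-\epsilon)^2\lambda\delta-o(\delta).$$
The maximizer $\mathbf s^\star$ does not depend on $\epsilon$. Letting $\epsilon\downarrow0$, we find that under $\mathbf s^\star$,
$$\mathbb E\Psi(K)\ge\tilde\Psi(\lambda)+\kappa_1\lambda\delta-o(\delta).\tag{10}$$

Next, we pass from the potential to the utility. Since $\mathbf s^\star$ is a CE, it satisfies (3), so (7) applies to it. As $\tilde\Psi''=\psi'<0$,
$$\tilde\Psi(\Lambda)\le\tilde\Psi(\lambda)+\psi(\lambda)(\Lambda-\lambda)-c\omega .$$
Combining this with (7) and (10) gives
$$c\,\mathbb E\omega+\kappa_1(\lambda\delta-\mathbb EV_2)\le o(\delta).$$
Both terms on the left are non-negative. Hence $\mathbb E\omega=o(\delta)$ and $\mathbb EV_2\sim\lambda\delta$. Now (4) and (7) with $G=T$ give
$$\lambda u^\star=\theta(\lambda)+\kappa\lambda\delta+o(\delta).$$

Last, for fixed $S$, insert $\mathtt Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ into (5). Since $t<1$, the difference $u^{NE}-\psi(\lambda)=O(1/N)$ is negligible, and (6) follows. ∎

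### 4.3 Gaussian Signal above the Threshold

Let $m_N\le\sqrt{2\ln N}$ be the expected maximum of $N$ independent standard normal variables. Put
$$\beta=m_N\sqrt{\frac2{\pi S}}\le2\sqrt{\frac{\ln N}{\pi S}}.$$
For $d\ge N$, consider the cells $\Omega_i^\circ=\{y:y_i=\max_{j\le N}y_j\}$. We use two published results.

- *Ledoux (1994).* For a set $\Omega$ with piecewise smooth boundary,
$$\mathtt{Pr}(Y_1\in\Omega,\ Y_2\notin\Omega)\le\frac{\arccos\rho}{\sqrt{2\pi}}\,\mathrm{Per}(\Omega).$$
- *The Gaussian multi-bubble theorem of Milman and Neeman (2022).* Among all partitions of $\mathbb R^d$ into $N$ sets of Gaussian measure $1/N$, the cells $\Omega_i^\circ$ minimize the sum of the perimeters.

The boundary of $\Omega_1^\circ$ is the graph of $M=\max_{2\le j\le N}y_j$, whose gradient has unit length almost everywhere. Writing $n$ for the standard normal density, we get $\mathrm{Per}(\Omega_1^\circ)=\sqrt2\,\mathbb E\,n(M)$. Also, $m_N=N\,\mathbb E[y_1\mathbf 1\{y_1>M\}]=N\,\mathbb E\,n(M)$. Therefore
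$$\sum_i\mathrm{Per}(\Omega_i^\circ)=\sqrt2\,m_N.\tag{11}$$

**Theorem 4.4.** For the Gaussian signal, the following hold.

1. For all $N\ge2$ and $S>0$, the CE $\mathbf s^\star$ satisfies $\varphi(0)-u^\star\le\lambda\beta/\nu_0$.
2. If $\lambda=1$, then $\varphi(0)-U\ge\nu_0(1-\delta)/4\ge c\min\{1,\sqrt{\ln N/S}\}$.
3. Let $\lambda=1$, fix $N$ and $d\ge N$, and let $S\to\infty$. Every profile on $d$ samples has $\varphi(0)-\bar u\ge(1-o(1))\nu_0\beta$, uniformly over profiles. The CE $\mathbf s^\star$ has $\varphi(0)-u^\star\sim\nu_0\beta$.

*Proof.* (1) Consider the cyclic profile $s_i=\lambda\mathbf 1_{\Omega_i^\circ}$, which we call the *largest-sample profile*. Since $\sec x\ge1+x^2/2$ on $[0,\pi/2)$, we have $\arccos\rho\le\sqrt{2/S}$. Ledoux's inequality and (11) show that this profile satisfies
$$\mathbb E[K(K-1)]=\lambda^2\sum_i\mathtt{Pr}(Y_1\in\Omega_i^\circ,\ Y_2\notin\Omega_i^\circ)\le\lambda^2\beta.\tag{12}$$
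For every integer $m\ge0$,
$$\nu_0(m-1)^+\le m\varphi(0)-\Psi(m)\le\tfrac12m(m-1).$$
Since $\mathbf s^\star$ maximizes the potential and $\mathbb EK=\lambda$ is fixed, it satisfies $\mathbb E(K-1)^+\le\lambda^2\beta/(2\nu_0)$. The claim follows from (2) and $m\varphi(0)-T(m)\le2(m-1)^+$.

(2) Put $\ell(m)=\varphi(0)+(m-1)\varphi(1)-T(m)$. Then $\ell(1)=0$ and $\ell(0)=\ell(2)=\nu_0$. For $m\ge2$,
$$\ell(m)=\nu_0+m(\varphi(1)-\varphi(m-1))\ge\nu_0.$$
As $\mathbb EK=1$,
$$\varphi(0)-\bar u=\mathbb E\,\ell(K)\ge\nu_0\,\mathtt{Pr}(K\ne1).\tag{13}$$
Moreover,
$$\mathtt{Pr}(K\ne1\mid W)\ge\mathtt{Pr}(K\text{ is even}\mid W)=\tfrac12+\tfrac12\prod_i(1-2p_i).\tag{14}$$
Let $p_{\max}=\max_ip_i$. The right side of (14) is at least $1/2$ if $p_{\max}\le1/2$, and at least $1-p_{\max}$ otherwise. In both cases it is at least $(1-p_{\max})/2$. On the other hand,
$$\Lambda-V_2=\sum_ip_i(1-p_i)\le2(1-p_{\max})+\Lambda-1.$$
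Taking expectations gives $1-\delta\le4\,\mathtt{Pr}(K\ne1)$. The claim follows from (13) and Lemma B.1(b).

(3) First, we show that uniformly over profiles on $d$ samples,
$$\mathtt{Pr}(K\ne1)\ge(1-o(1))\beta.\tag{15}$$
We combine a gradient bound of Bakry and Ledoux (1996), used as in Neeman (2014), with the compactness argument from the theory of phase transitions, see Baldo (1990).

Let $I(x)=n(\mathtt Q^{-1}(x))$. For a standard normal vector $Z$,
$$\nabla p_i(w)=\sqrt S\;\mathbb E\big[Z\,s_i(\sqrt\rho\,w+\sqrt{1-\rho}\,Z)\big].$$
Among $[0,1]$-valued functions with a given mean, the indicator of a half-space maximizes the first moment in a given direction. Hence $|\nabla p_i|\le\sqrt S\,I(p_i)$. Define
$$\chi(p)=\sqrt\pi\int_0^p\frac{x(1-x)}{I(x)}\,dx .$$
Since $\int_{\mathbb R}\mathtt Q(1-\mathtt Q)=1/\sqrt\pi$, the map $\chi$ is an increasing homeomorphism of $[0,1]$. It satisfies $|\nabla\chi(p_i)|\le\sqrt{\pi S}\,p_i(1-p_i)$.

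For $i\ne j$, the right side of (14) is at least
$$\tfrac12-\tfrac14(1-2p_i)^2-\tfrac14(1-2p_j)^2=p_i(1-p_i)+p_j(1-p_j).$$
Consequently,
$$|\nabla\chi(p_i)|+|\nabla\chi(p_j)|\le\sqrt{\pi S}\;\mathtt{Pr}(K\ne1\mid W).\tag{16}$$

To prove (15), it suffices to consider a sequence of profiles with $S\to\infty$ along which $\sqrt{\pi S}\,\mathtt{Pr}(K\ne1)$ has a finite limit $D$. By (16), the functions $\chi(p_i)$ have locally uniformly bounded variation. Along a subsequence they converge almost everywhere, and so do the $p_i$. Since $\mathtt{Pr}(K\ne1)\to0$, the limits are the indicators of a partition $\Omega_1,\dots,\Omega_N$. Each cell has Gaussian measure $1/N$ and finite perimeter.

The interfaces $\Sigma_{ij}=\partial^*\Omega_i\cap\partial^*\Omega_j$, $i<j$, between the reduced boundaries are pairwise disjoint. Their Gaussian areas sum to $\frac12\sum_i\mathrm{Per}(\Omega_i)$, see Maggi (2012, Chapter 29). Choose compact subsets of the $\Sigma_{ij}$ carrying nearly all their area, and pairwise disjoint open neighborhoods $O_{ij}$ of these subsets.

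Integrate (16) for the pair $(i,j)$ over $O_{ij}$ with respect to Gaussian measure. By lower semicontinuity of the variation, the lower limit of the left side is at least twice the area of the chosen subset. Summing over pairs and exhausting the interfaces gives
$$D\ge\sum_i\mathrm{Per}(\Omega_i)\ge\sqrt2\,m_N,\tag{17}$$
by the multi-bubble theorem and (11). This proves (15). With (13), it gives the stated lower bound.

Next, we analyze $\mathbf s^\star$. For the largest-sample profile, (12) gives
$$\mathtt{Pr}(K\ne1)+3\,\mathtt{Pr}(K\ge3)\le\mathbb E(K-1)^2\le\beta.$$
By (15), that profile has $\mathtt{Pr}(K\ge3)=o(\beta)$. Put
$$\ell_1(m)=2(m\varphi(0)-\Psi(m))-\nu_0(m-1).$$
Then $\ell_1(1)=0$, $\ell_1(0)=\ell_1(2)=\nu_0$, and $\ell_1(m)\ge2\nu_0$ for $m\ge3$. The profile $\mathbf s^\star$ minimizes $\mathbb E\ell_1(K)$ among cyclic profiles. Since $K\le N$ is bounded, comparison with the largest-sample profile shows that under $\mathbf s^\star$,
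$$\mathtt{Pr}(K\ne1)+\mathtt{Pr}(K\ge3)\le\mathbb E\ell_1(K)/\nu_0\le(1+o(1))\beta .$$
By (15) again, $\mathtt{Pr}(K\ne1)\sim\beta$ and $\mathtt{Pr}(K\ge3)=o(\beta)$. Hence $\mathbb E\ell(K)\sim\nu_0\beta$. ∎

The threshold can decide whether the remote estimator is stable.

**Corollary 4.5.** Consider the Gaussian signal, with the same profile used in every slot. Suppose that $\mathrm{rad}(A_i)^2=e^{\alpha/N}$ for all $i$, where $\alpha\in(\lambda\psi(\lambda),\lambda\varphi(0))$ is fixed.

1. If $S=o(\ln N)$, then for large $N$, every CE makes $\mathtt{Tr}\,\mathbb EP_i(k)$ diverge for every sensor.
2. If $S/\ln N\to\infty$, then for large $N$, the CE $\mathbf s^\star$ keeps it bounded in $k$ for every sensor.

*Proof.* The limit (1) is finite exactly when $\alpha<-N\ln(1-\lambda u_i/N)=\lambda u_i+O(1/N)$. In the first case, $u_i\to\psi(\lambda)$ uniformly over sensors and equilibria, by Theorem 4.1 and (5). In the second case, $u^\star\to\varphi(0)$ by Theorem 4.4. ∎

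**Remark 4.6.** When $S$ is of exact order $\ln N$, our results keep $U$ bounded away from $\psi(\lambda)$ and, for $\lambda=1$, from $\varphi(0)$. They do not determine its limit or the best CE in this window. For non-Gaussian signals, the lower bound of Theorem 4.1 is proved only for obedient sensors.

**Remark 4.7.** As in the correlation policy of Ding et al. (2017), the budget applies in each slot and the rules depend only on the signal. A pre-shared random seed, a slot counter combined with a time-averaged budget, and adaptation to acknowledgments are different coordination resources. Our impossibility results do not cover them.

## 5. Examples

Consider the collision channel at load $\lambda=1$. Here $\varphi(0)=\nu_0=1$, $\psi(1)=1/e$ and $\kappa=1/(2e)$. At $S=1$ we have $t=1/3$, so the gain in (6) is of order $(N\ln N)^{-1/3}$. Taking more samples cannot improve this order.

In the other direction, Theorem 4.4(1) guarantees a CE with $u^\star\ge0.9$ once $S\ge200\,m_N^2/\pi$. Table 1 evaluates this bound.

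*Table 1. A signal-to-noise ratio sufficient for $u^\star\ge0.9$.*

| $N$ | $u^{NE}$ | $m_N$ | Sufficient $S$ |
|---|---|---|---|
| 3 | 0.444 | 0.846 | 46 |
| 10 | 0.387 | 1.539 | 151 |
| 100 | 0.370 | 2.508 | 401 |
| 1000 | 0.368 | 3.241 | 669 |

For comparison, the direct way to produce a common index is to quantize one sample into $N$ equiprobable intervals. Their perimeters sum to $2\sum_{j=1}^{N-1}I(j/N)\approx N/\sqrt\pi$. Ledoux's inequality and the first inequality in (17) show that, as $S\to\infty$, the loss of this rule is asymptotic to that sum divided by $\sqrt{\pi S}$. To first order, a loss of $0.1$ at $N=1000$ then requires $S\approx10^7$, compared with $669$ in the table.

## 6. Conclusion

We have studied coordination through a noisy ambient signal in the one-stage transmission game with equal received powers and fixed load at most one. For a Gaussian signal, coordination is asymptotically worthless when $S=o(\ln N)$, and it removes the interference when $S/\ln N\to\infty$. In the two regimes where we determined the leading term exactly, an equilibrium attains the optimum, so selfishness costs nothing to first order. The exact value in the critical window and the case of unequal received powers remain open.

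## References

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4.

Altman, E., Bonneau, N., and Debbah, M. (2006). Correlated equilibrium in access control for wireless communications. In *Networking 2006*, LNCS 3976.

Aumann, R.J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123.

Baldo, S. (1990). Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. *Annales de l'IHP, Analyse Non Linéaire*, 7.

Bogdanov, A. and Mossel, E. (2011). On extracting common random bits from correlated sources. *IEEE Transactions on Information Theory*, 57.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 70.

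Cigler, L. and Faltings, B. (2013). Decentralized anti-coordination through multi-agent learning. *Journal of Artificial Intelligence Research*, 47.

Ding, K., Li, Y., Dey, S., and Shi, L. (2017). Multi-sensor transmission management for remote state estimation under coordination. arXiv:1703.09124.

Isaksson, M. and Mossel, E. (2012). Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics*, 189.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118.

Li, Y., Quevedo, D.E., Lau, V., and Shi, L. (2014). Multi-sensor transmission power scheduling for remote state estimation under SINR model. In *IEEE Conference on Decision and Control*.

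Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press.

Milman, E. and Neeman, J. (2022). The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics*, 195.

Mossel, E. and O'Donnell, R. (2005). Coin flipping from a cosmic source: On error correction of truly random bits. *Random Structures & Algorithms*, 26.

Neeman, J. (2014). Testing surface area with arbitrary accuracy. In *ACM Symposium on Theory of Computing*.

Rosenthal, R.W. (1973). A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2.

Schenato, L. (2008). Optimal estimation in networked control systems subject to random delay and packet drop. *IEEE Transactions on Automatic Control*, 53.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28.

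## Appendix A. Properties of the Utility Function

Part (a) of the first lemma is a form of the Poisson approximation of Le Cam (1960).

**Lemma A.1.** Let $\Delta G$ be bounded. With $C$ depending only on $\sup|\Delta G|$ and $\lambda$, every profile satisfies

(a) $\big|\mathbb E[G(K)\mid W]-\tilde G(\Lambda)\big|\le CV_2$;

(b) $\big|\mathbb E[G(K)\mid W]-\tilde G(\Lambda)+\frac12\tilde G''(\lambda)V_2\big|\le C\big(V_3+\sqrt{V_3\,\omega}\big)$.

*Proof.* Fix $W$. For $j\ge1$, the derivative $\tilde G^{(j)}(x)=\mathbb E\,\Delta^jG(\mathrm{Poi}(x))$ is bounded.

For $r\in[0,1]$, let $K_r$ be the sum of independent Bernoulli variables with means $rp_i$ and an independent $\mathrm{Poi}((1-r)\Lambda)$ variable. Let $K_r^i$ be this sum without the $i$-th Bernoulli variable. Then
$$\frac{d}{dr}\mathbb E\,G(K_r)=\sum_ip_i\,\mathbb E[\Delta G(K_r^i)-\Delta G(K_r)]=-r\sum_ip_i^2\,\mathbb E\,\Delta^2G(K_r^i).$$
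Integrating over $r$ proves (a).

Now apply (a) to the Bernoulli part of $K_r^i$ and the function $m\mapsto\mathbb E\,\Delta^2G(m+\mathrm{Poi}((1-r)\Lambda))$. This shows that $\mathbb E\,\Delta^2G(K_r^i)$ is within $CV_2$ of $\tilde G''(\Lambda-rp_i)$. Hence
$$|\mathbb E\,\Delta^2G(K_r^i)-\tilde G''(\lambda)|\le C\min\{1,\ p_i+V_2+|\Lambda-\lambda|\}.$$
The left side of (b) is therefore at most
$$C\big(V_3+V_2\min\{1,\ V_2+|\Lambda-\lambda|\}\big).$$
By Cauchy–Schwarz, $V_2^2\le\Lambda V_3$. If $|\Lambda-\lambda|\le1$, then $V_2^2\le2V_3$ and $V_2|\Lambda-\lambda|\le\sqrt{2V_3\omega}$. Otherwise $\Lambda\le2\omega$, so $V_2\le\sqrt{2V_3\omega}$. ∎

**Lemma A.2.** Under Assumption 2.1 and $0<\lambda\le1$:

(a) $\psi'<0$ on $[0,\infty)$, and $\kappa>0$;

(b) every profile satisfies $\mathbb E[T(K)\mid W]\le\theta(\lambda)+\theta'(\lambda)(\Lambda-\lambda)+\kappa V_2+CV_3$.

*Proof.* Write $\varphi(m)=\sum_{k\ge0}\nu_k\mathbf 1\{m\le k\}$, where $\nu_k=\varphi(k)-\varphi(k+1)\ge0$. Put
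$$\pi_k(x)=e^{-x}x^k/k!,\qquad \psi_k=\pi_0+\dots+\pi_k,\qquad \theta_k(x)=x\psi_k(x),$$
with $\psi_{-1}=0$. Then $\psi=\sum_k\nu_k\psi_k$ and $\theta=\sum_k\nu_k\theta_k$. Differentiation gives
$$\psi_k'=-\pi_k,\qquad \theta_k'=\psi_{k-1}+(1-x)\pi_k,\qquad \theta_k''=-(k+2-x)\pi_k.$$
Since $\nu_0>0$, this proves (a). It also shows that $\theta'(\lambda)\ge0$, with equality only if $\lambda=1$ and $\varphi(1)=0$.

The function $\theta_k$ is strictly concave on $[0,k+2]$. Beyond $k+2$ it is convex and tends to zero, so it is decreasing. Its tangent at $\lambda$ is non-decreasing, and therefore lies strictly above $\theta_k$ except at $\lambda$. It follows that the gap
$$H(x)=\theta(\lambda)+\theta'(\lambda)(x-\lambda)-\theta(x)$$
is positive for $x\ne\lambda$. Also, $H''(\lambda)=2\kappa>0$.

There is a constant $M_0$ such that (b) holds whenever $\Lambda\ge M_0$. If $\theta'(\lambda)>0$, this is because $T$ is bounded. If $\theta'(\lambda)=0$, it is because
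$$\mathbb E[T(K)\mid W]\le\mathtt{Pr}(K=1\mid W)\le\Lambda e^{1-\Lambda}.$$
For $\Lambda\le M_0$, compactness gives $H(\Lambda)\ge c\omega$. In this case, apply Lemma A.1(b) and use $C\sqrt{V_3\omega}-c\omega\le C^2V_3/(4c)$. ∎

## Appendix B. Properties of the Gaussian Signal

Let $X_1,X_2,X_3$ be jointly normal, with standard marginals and pairwise correlation $\rho$. Put $z=\zeta\sqrt t$. For fixed $\rho$, the asymptotic formula for $\delta$ is known, see Khot et al. (2007). We need estimates that are uniform in $\rho$.

**Lemma B.1.**

(a) We have $b\delta=\mathtt{Pr}(X_1,X_2>\zeta)$. Every rule satisfies $\mathbb Ep_1^3\le\mathtt{Pr}(X_1,X_2,X_3>\zeta)$.

(b) Relation (5) holds uniformly in $S$. For all $N\ge2$ and $S>0$, we have $1-\delta\ge c\min\{1,\sqrt{\ln N/S}\}$.

(c) If $z\to\infty$, then $\mathtt{Pr}(X_1,X_2,X_3>\zeta)=o(b\delta)$. For fixed $\alpha_1,\alpha_2\ge0$, we also have
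$$\mathtt{Pr}\Big(X_j>\zeta-\frac{(1+\rho)\alpha_j}{\zeta},\ j=1,2\Big)\sim e^{\alpha_1+\alpha_2}\,b\delta .$$

*Proof.* (a) Among sets $\Omega\subset\mathbb R^d$ of given Gaussian measure, half-spaces maximize the probability that $k$ standard Gaussian vectors with cross-covariances $\rho I_d$ all lie in $\Omega$. This is due to Borell (1985) for $k=2$, and is Theorem 1.2 of Isaksson and Mossel (2012) for general $k$.

For a randomized rule $s$, add one sample and take $\Omega=\{(y,y'):\mathtt Q(y')\le s(y)\}$. This set has measure $b$. Its conditional probability, averaged over the added signal sample, equals $p_1$. By Jensen's inequality, the half-space bound therefore applies to $\mathbb Ep_1^k$. The rule $\mathbf 1\{y_1>\zeta\}$ attains it.

(b) The derivative of $\mathtt{Pr}(X_1,X_2>\zeta)$ with respect to the correlation $r$ is
$$\frac{e^{-\zeta^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$
Since $\zeta\ge0$, this probability equals $0$ at $r=-1$ and $b$ at $r=1$. The substitution $x^2=(1-r)/(1+r)$ gives
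$$\delta=\int_{\sqrt t}^\infty\frac{e^{-\zeta^2x^2/2}}{1+x^2}\,dx\Bigg/\int_0^\infty\frac{e^{-\zeta^2x^2/2}}{1+x^2}\,dx .$$
The function $1/(1+x^2)$ is Lipschitz, and $\mathbb E[X_1-z\mid X_1>z]\le1$ for $z\ge0$. Hence the numerator equals
$$\frac{\sqrt{2\pi}}{\zeta}\,\mathtt Q(z)\Big(\frac1{1+t}+O(1/\zeta)\Big),$$
uniformly in $t\in[0,1]$. The denominator is the case $t=0$, and (5) follows.

The denominator is at most $C/(1+\zeta)$, and the integrand is at least $e^{-1/2}/2$ on $[0,1/(1+\zeta)]$. Thus $1-\delta\ge c\min\{1,(1+\zeta)\sqrt t\}$. It remains to use $1+\zeta\ge c\sqrt{\ln N}$ and $t\ge\frac13\min\{1,1/S\}$.

(c) Write $X_j=\zeta+(1+\rho)x_j/\zeta$ for $j=1,2$. The density of $(x_1,x_2)$ is proportional to $e^{-x_1-x_2-R(x)}$, where
$$0\le R(x)=\frac{(1+\rho)(x_1^2-2\rho x_1x_2+x_2^2)}{2\zeta^2(1-\rho)}\le\frac{x_1^2+x_2^2}{z^2}.$$
By dominated convergence, the integral of $e^{-x_1-x_2-R(x)}$ over $\{x_1>-\alpha_1,\ x_2>-\alpha_2\}$ tends to $e^{\alpha_1+\alpha_2}$. Dividing by the case $\alpha_1=\alpha_2=0$ proves the second statement.

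Given $(x_1,x_2)$, the variable $X_3$ is normal with mean $\zeta-\zeta t+\rho(x_1+x_2)/\zeta$ and variance $t(1+2\rho)$. Therefore
$$\mathtt{Pr}(X_3>\zeta\mid x_1,x_2)=\mathtt Q\Big(\frac{z-\rho(x_1+x_2)/z}{\sqrt{1+2\rho}}\Big)\to0 .$$
Dominated convergence over $\{x_1,x_2>0\}$ proves the first statement. ∎
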